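\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\veps}{\varepsilon}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fdist}{\overline{\operatorname{dist}}}

\begin{document}

\title[Extent of instability in ARMA processes]{Exact detection boundaries for the extent of instability in ARMA processes}
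\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much information is needed to locate the largest autoregressive root of an ARMA$(p,q)$ process whose roots may be multiple, complex, on the unit circle or nearly cancelling. We build one confidence set that is valid uniformly over all such processes, with arbitrary initial values, a polynomial trend and a noise having $2+\nu$ moments. The tests derived from it attain the minimax detection boundaries with their exact constants. Let $m=\min(p,q)$, measure separation by twice the Gaussian Kullback--Leibler divergence, and consider alternatives with spectral radius at most $1-n^{-\alpha}$, where $0<\alpha<1$. If $m\geq2$, the boundary is $2\alpha\ln n$ for rejecting a unit root and $2\lfloor m/2\rfloor\alpha\ln n$ for rejecting a smaller extent of instability. If $m=1$, both boundaries are $2\ln\ln n$. If $m=0$, there is no logarithmic factor. The procedure does not depend on $\alpha$.
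\end{abstract}

\maketitle

\begin{center}
\textbf{Keywords}: Nearly-unstable ARMA process, Unit root test, Near cancellation, Minimax testing.
\textbf{Mathematics Subject Classification}: 62M10 - 62F03 - 62C20 - 62F25.
\end{center}

\section{Introduction and Motivation}

When the largest root of an autoregression is close to the unit circle, it is more informative to measure the gap than to decide whether it vanishes. Following \citet{PM07}, the spectral radius is often written $1-c/n^{\alpha}$, where $n$ is the sample size. \citet{Ph23} estimates the exponent in the first-order model. \citet{BP23} call it the \emph{extent of instability} and test $\alpha=\alpha_0$ against $\alpha>\alpha_0$ in an AR$(p)$ model. They assume that a single real root approaches the circle, and they prove consistency for $\alpha<2\alpha_0$. They leave open the opposite alternative, a bilateral procedure and the passage to ARMA processes. In a related line of work, the confidence intervals of \citet{St91} were shown to be uniformly valid by \citet{Mi07}, with recent developments for vector models \citep{HD23} and general initial conditions \citep{ALZ26}. None of these models contains a moving average root that can cancel the root under study.

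\smallskip

Such cancellation is a long-standing obstacle in unit root testing. The test of \citet{SD84} is valid for each fixed invertible ARMA model, but \citet{Sc89} found severe size distortions when a moving average root is near unity. These distortions, and some corrections, have been analyzed along particular parameter sequences by \citet{Pa91}, \citet{NP94}, \citet{PN96} and \citet{WK26}. On the negative side, \citet{Co91} and \citet{Bl92} observed that a stationary process can be approximated by integrated ones with an almost cancelled root, so that a test valid against a rich enough null has no power. The likelihood theory of redundant models is itself nonstandard, see \citet{Ha82} and \citet{DG99}. This literature shows that some alternatives cannot be detected. As far as we know, it does not locate the frontier between those that can and those that cannot.

\smallskip

We find this frontier for all orders $(p,q)$ and in both directions. A root that is nearly cancelled has to be searched for, and the search has a price. The price is $2\ln\ln n$ for a real root and $2\alpha\ln n$ for a complex pair at distance $n^{-\alpha}$ from the circle. To establish instability one may have to pay for all such roots, whereas to rule out a unit root one pays only for the most expensive. The main difficulty is that the null is composite and singular. A null model can merge roots, discard some, and spend the spare ones on fitting the noise. We show that its discrepancy from the true model splits into nearly orthogonal pieces, each localized in the hyperbolic disc, and we test the pieces separately.

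\smallskip

Several ingredients come from earlier work. Our statistic extends those of \citet{BP70} and \citet{AP96} by means of rational orthonormal bases, familiar in system identification \citep{NG97}. Nuisance parameters are removed by projection, as in \citet{Du90}. Scale-dependent critical values and the truncated second moment argument follow \citet{DS01}. The two prices have analogues in the maximum of the periodogram \citep{ACH83} and in adaptive testing \citep{Sp96}. Our pairing of roots is a version of the hyperbolic perturbation argument of \citet{SM15}, and one lower bound uses the block small-ball idea of \citet{Si18}. Section \ref{SecTest} contains the procedure and the results, and Section \ref{SecEx} makes them explicit for ARMA$(1,1)$. Limitations are discussed in Section \ref{SecConclu}, and the proofs are in Section \ref{SecProofs}.

\section{A Bilateral (Quasi-)Unit Root Test}
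\label{SecTest}

Let $\cP_j$ be the set of real polynomials $a(z)=\prod_{i=1}^j(1-\lambda_iz)$ with all $|\lambda_i|\leq1$. We call $\lambda_1,\ldots,\lambda_j$ the \emph{roots} of $a$. They are the eigenvalues of the companion matrix, they are counted with multiplicity, and they may be zero. We write $\rho(a)=\max_i|\lambda_i|$. With $L$ the lag operator, the observations are
\begin{equation}
\label{Model}
\forall\,1\leq t\leq n,\qquad X_t=\sum_{i=0}^{k-1}\beta_it^i+Y_t,\qquad a(L)\,Y_t=\sigma\,b(L)\,\veps_t.
\end{equation}
The integers $p\geq1$, $q\geq0$ and $k\geq0$ are fixed and known, and we set $d=p+q$ and $m=\min(p,q)$. The parameters and the law of the noise may depend on $n$, subject to the following hypotheses.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} \textit{Roots}. The parameter $\theta=(a,b)$ belongs to $\Theta=\cP_p\times\cP_q$.
\item\label{A2} \textit{Noise}. The variables $\veps_1,\ldots,\veps_n$ are i.i.d.\ with mean $0$ and variance $1$, and $\dE|\veps_1|^{2+\nu}\leq M_\nu$ for fixed $0<\nu\leq1$ and $M_\nu$.
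\end{enumerate}
The scale $\sigma>0$, the trend and the pre-sample values are arbitrary. Zero roots and common roots are allowed, so $p$ and $q$ are only upper bounds on the orders.

We identify $x\in\dR^n$ with the series $\sum_{t=1}^nx_tz^t$ modulo $z^{n+1}$, so that filtering from rest is multiplication by a power series. Then \eqref{Model} reads
\begin{equation}
\label{Series}
X=\sigma\,\frac ba\,\veps+T,\qquad T\in\cT(a)=\Big\{\frac{P}{a\,(1-z)^k}:\ P(0)=0,\ \deg P\leq\max(p,q)+k\Big\},
\end{equation}
where $P$ is a real polynomial and $T$ collects the trend and the initial values.

We consider two families of null hypotheses,
\[
\cS(\rho_0)=\{\theta\in\Theta:\rho(a)\leq\rho_0\}\qquad\text{and}\qquad\cU(Z)=\{\theta\in\Theta:a\text{ has a root in }Z\}.
\]
Here $0\leq\rho_0\leq1$, and $Z$ is any subset of the closed unit disc containing a real number. For $\rho_0=1-c/n^{\alpha_0}$, the hypothesis $\cS(\rho_0)$ means $\alpha\leq\alpha_0$, and $\cU(\{|\lambda|\geq\rho_0\})$ means $\alpha\geq\alpha_0$. The classical unit root hypothesis is $\cU(\{1\})$.

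For $\theta=(a,b)$ and $\theta'=(a',b')$, expand $g=1-a'b/(b'a)=\sum_{l\geq1}g_lz^l$ and set
\begin{equation}
\label{Delta}
\Delta_n(\theta,\theta')=\sum_{l<n}(n-l)\,g_l^2,\qquad\Delta_n(\theta,\cH_0)=\inf_{\theta'\in\cH_0}\Delta_n(\theta,\theta').
\end{equation}
When $T=0$ and $\sigma=1$, the first quantity is the cumulated excess mean squared error of predicting with $\theta'$ when $\theta$ is true. For a Gaussian noise it is also twice the Kullback--Leibler divergence between the two laws of the sample.

\subsection{The confidence set}

For $B\in\cP_j$, let $F_B$ be the $j$-dimensional space of series $P/B$, where $P$ is a real polynomial with $P(0)=0$ and $\deg P\leq j$. If $\rho(B)<1$, it is a subspace of $\ell^2$. For $e\in\dR^n$, let $\widehat r(e)$ be the sequence of autocorrelations $\widehat r_l=\sum_{t>l}e_te_{t-l}/\|e\|^2$, $l\geq1$, with $\widehat r(0)=0$. Define
\[
Q(e,B)=n\,\big\|\operatorname{Proj}_{F_B}\widehat r(e)\big\|^2_{\ell^2}.
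\]
This is the Box--Pierce statistic when all roots of $B$ are zero. Moving the roots towards the circle focuses it on a narrow band of frequencies.

Critical values are expressed in the hyperbolic metric. With $r=1-1/n$, set
\[
\dist(\lambda,\mu)=\operatorname{artanh}\Big|\frac{r\lambda-r\mu}{1-r^2\lambda\bar\mu}\Big|,\qquad\fdist(\lambda,\mu)=\min\{\dist(\lambda,\mu),\dist(\lambda,\bar\mu)\}
\]
on the closed unit disc. The \emph{price} of a point $x$ is
\[
\omega(x)=2\ln\Big(1+\ln\frac1{1-|x|}\Big)\ \text{ if $x$ is real},\qquad\omega(x)=2\ln\frac1{1-|x|}\ \text{ otherwise}.
\]
Given a candidate $\theta'=(a',b')$, let $\omega_{\theta'}(x)=0$ if $x$ is a root of $a'$ or $b'$, and $\omega_{\theta'}(x)=\omega(x)$ otherwise. For $B$ with roots $\mu_i$, let
\[
\pi_{\theta'}(B)=\inf_{|x|\leq1}\Big\{\omega_{\theta'}(x)+5d\,\max_i\fdist(\mu_i,x)\Big\}.
\]
Finally, let $\Lambda_n=\exp(\sqrt{\ln n})$ and $\delta_n=\Lambda_n^8/n$, and choose $1\leq\kappa\leq\ln n$.

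The residual associated with $\theta'\in\Theta$ and $T'\in\cT(a')$ is $e=(a'/b')(X-T')$. Let $S_n$ be the infimum of $\|e\|^2$ over all $(\theta',T')$. The confidence set $\cC_n$ consists of those $\theta'$ for which some $T'$ gives a residual satisfying both
\begin{equation}
\label{Cond1}
\|e\|^2\leq(1+\Lambda_n/n)\,S_n
\end{equation}
and
\begin{equation}
\label{Cond2}
Q(e,B)\leq\pi_{\theta'}(B)+\sqrt{\pi_{\theta'}(B)}+\kappa\quad\text{for all }B\in\cP_j,\ 1\leq j\leq d,\text{ with }\rho(B)\leq1-\delta_n.
\end{equation}
A hypothesis is \emph{rejected} when it does not meet $\cC_n$. The range of $\rho(a')$ over $\cC_n$ gives a bilateral confidence interval for the spectral radius.

\begin{thm}
\label{ThmCover}
Assume \ref{A1} and \ref{A2}. There are events $\cE_n(\theta)$, determined by the noise, such that
\[
\dP(\cE_n(\theta))\geq1-Ce^{-\kappa/3}-o(1)
\]
uniformly in $\theta$ and in the law of the noise. On $\cE_n(\theta)$, we have $\theta\in\cC_n$, and $\Delta_n(\theta,\theta')\leq C\Lambda_n^2$ for all $\theta'\in\cC_n$. The constant $C$ depends only on $p,q,k,\nu,M_\nu$.
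\end{thm}
\begin{proof}
See Section \ref{SecP1}.
\end{proof}

\subsection{The detection boundaries}

Call a family of roots of $a$ \emph{cancellable} if it is invariant under conjugation and its members can be paired one-to-one with roots of $b$ at distance at most $1$. Such a family has at most $m$ members. Let $\Pi_{\cU}(\theta)$ be the largest price of a member of a cancellable family. Let $\Pi_{\cS}(\theta)$ be the largest total price of a cancellable family, each conjugate pair being counted once. Both are zero if only the empty family is cancellable. The next result gives the power at each individual parameter.

\begin{thm}
\label{ThmPower}
Assume \ref{A1} and \ref{A2}, and fix $0<\gamma<1$ and $\eta>0$. There are $K$ and $n_0$ such that the following holds on $\cE_n(\theta)$ whenever $n\geq n_0$ and $\rho(a)\leq1-n^{-\gamma}$. Simultaneously for all $\rho_0$ and $Z$,
\begin{align*}
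\Delta_n(\theta,\cS(\rho_0))\geq(1+\eta)\,\Pi_{\cS}(\theta)+K\kappa&\quad\Longrightarrow\quad\cS(\rho_0)\text{ is rejected},\\
\Delta_n(\theta,\cU(Z))\geq(1+\eta)\,\Pi_{\cU}(\theta)+K\kappa&\quad\Longrightarrow\quad\cU(Z)\text{ is rejected}.
\end{align*}
\end{thm}
\begin{proof}
See Section \ref{SecP2}.
\end{proof}

\begin{rem}
Suppose that no root is cancellable, as in every pure autoregression. Then, for prescribed error probabilities, it suffices that $\Delta_n$ exceed a constant. No test can do with less, up to the value of that constant. Indeed, for a Gaussian noise the Bretagnolle--Huber inequality bounds the sum of the two errors from below by $\frac12e^{-\Delta_n/2}$. This covers the model of \citet{BP23} in both directions, with no relation between $\alpha$ and $\alpha_0$.
\end{rem}

We now show that the prices cannot be lowered. Let $\Theta(\alpha)=\cS(1-n^{-\alpha})$, and let $\Theta_{\dR}(\alpha)$ be the subset on which all roots of $a$ are real. For a class $\cA$ of alternatives, define $\Delta_n^*$ as follows.
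\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
$\cA$ & $\cH_0=\cS(\rho_0)$ & $\cH_0=\cU(Z)$\\
\hline
$\Theta(\alpha)$, $m\geq2$ & $2\lfloor m/2\rfloor\,\alpha\ln n$ & $2\alpha\ln n$\\
$\Theta(\alpha)$, $m=1$ & $2\ln\ln n$ & $2\ln\ln n$\\
$\Theta_{\dR}(\alpha)$, $m\geq1$ & $2m\ln\ln n$ & $2\ln\ln n$\\
\hline
\end{tabular}
\end{center}

\begin{thm}
\label{ThmMinimax}
Let $m\geq1$, $0<\alpha<1$ and $0<\eta<1$. Let $\cH_0$ be either $\cS(\rho_0)$ with $\rho_0\leq1-n^{-\alpha_0}$ for a fixed $\alpha_0<\alpha$, or $\cU(Z)$ with $Z\subset\{|\lambda|\geq1-n^{-\alpha_0}\}$ for a fixed $\alpha_0>\alpha$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Take $\kappa\to\infty$ with $\kappa=o(\ln\ln n)$. Under \ref{A1} and \ref{A2}, the probability that $\cH_0$ is rejected tends to $0$ uniformly on $\cH_0$. It tends to $1$ uniformly on $\{\theta\in\cA:\Delta_n(\theta,\cH_0)\geq(1+\eta)\Delta_n^*\}$.
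\item Suppose it is known that the noise is Gaussian, $\sigma=1$ and $T=0$. Every sequence of tests $\varphi_n$ satisfies
\[
\limsup_{n\to\infty}\Big(\inf_{\theta\in\cA:\ \Delta_n(\theta,\cH_0)\geq(1-\eta)\Delta_n^*}\dE_\theta[\varphi_n]-\sup_{\theta\in\cH_0}\dE_\theta[\varphi_n]\Big)\leq0.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{SecP3}.
\end{proof}

The two columns differ for the following reason. To enter $\cS(\rho_0)$, a process must lose all its roots outside the disc of radius $\rho_0$. Their contributions to $\Delta_n$ add up, even when each one is too weak to be seen. To enter $\cU(Z)$, it need only lose its weakest nearly cancelled factor, since the freed parameters can then carry a cancelled root in $Z$.

\section{The First-Order Case}
\label{SecEx}

Consider the model behind the size distortions of \citet{Sc89},
\[
Y_t-\lambda Y_{t-1}=\sigma(\veps_t-\mu\,\veps_{t-1}),\qquad s_n^2=\frac{n(\lambda-\mu)^2}{1-\lambda^2}.
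\]
The null hypothesis is $\lambda=1$, with $\mu\in[-1,1]$ unrestricted.

\begin{prop}
\label{PropEx}
Fix $0<\alpha_1<\alpha<1$ and $0<\eta<1$, and consider alternatives with $n^{-\alpha}\leq1-\lambda\leq n^{-\alpha_1}$ and $|\mu|\leq1$. The test of Theorem \ref{ThmMinimax}\textnormal{(i)} has size tending to $0$, and power tending to $1$ uniformly over $s_n^2\geq2(1+\eta)\ln\ln n$. For a Gaussian noise, the minimal power of any test over $s_n^2\geq2(1-\eta)\ln\ln n$ is at most its size plus $o(1)$.
\end{prop}
\begin{proof}
See Section \ref{SecP4}.
\end{proof}

Thus, for $\lambda=1-n^{-\alpha}$ with $\alpha$ unknown, the critical gap between the two roots is
\[
|\lambda-\mu|\sim2\,n^{-(1+\alpha)/2}\sqrt{\ln\ln n}.
\]
This is much smaller than $1-\lambda$. A uniformly valid test can therefore reject the unit root for some series whose spectral density converges uniformly to that of a white noise.

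\section{Conclusion and Perspectives}
\label{SecConclu}

The extent of instability of an ARMA process can be tested in both directions without separating its roots, and the exact cost of near cancellation is given by Theorem \ref{ThmMinimax}. The results are asymptotic and concern the leading term. The tuning sequences were chosen to keep the proofs short and are unsuitable for moderate samples. We report no simulation, and a practical calibration of \eqref{Cond2} remains to be done. The lower bounds are Gaussian, so a known non-Gaussian density might allow better constants. Alternatives with $\alpha=1$ are covered only by the cruder separation $C\Lambda_n^2=n^{o(1)}$ of Theorem \ref{ThmCover}. Explosive roots and orders growing with $n$ are not treated.

\section{Technical Developments}
\label{SecProofs}

Throughout, $n$ is large. The constant $C$ depends only on $p,q,k,\nu,M_\nu$, and $c>0$ may also depend on the fixed exponents. Both may change from line to line. We set $\tau_n=\Lambda_n^{-3}$, so that $(\ln n)^C\Lambda_n^{-4}$ and $n^{-c}$ are $o(\tau_n)$.

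\subsection{Known results}

The distance $h(x,y)=\operatorname{artanh}|(x-y)/(1-x\bar y)|$ on the open unit disc is invariant under automorphisms. It satisfies $2h(x,y)\geq|\ln(1-|x|)-\ln(1-|y|)|$. Moreover, $|x-y|$ is comparable to $h(x,y)(1-|y|)$ if $h(x,y)\leq2$ or if $|x-y|\leq(1-|y|)/2$. A ball of radius $R$ is covered by $Ce^{2R}$ unit balls, and a unit ball by $C\epsilon^{-2}$ balls of radius $\epsilon\leq1$.

For $|x_i|<1$, the Takenaka--Malmquist functions
\[
\frac{\sqrt{1-|x_i|^2}}{1-x_iz}\prod_{i'<i}\frac{z-\bar x_{i'}}{1-x_{i'}z},\qquad1\leq i\leq j,
\]
form an orthonormal basis of $\{P/\prod_i(1-x_iz):\deg P<j\}$ in $\ell^2$, see \citet{NG97}. Hence every $f$ in this space satisfies
\begin{equation}
\label{TM}
|f(z)|^2\leq\|f\|_{\ell^2}^2\sum_ip_{x_i}(z)\quad\text{on }|z|=1,\qquad\text{where }p_x(z)=\frac{1-|x|^2}{|1-xz|^2}.
\end{equation}

We also need two maximal inequalities. For a deterministic family of at most $n^C$ vectors $y$ with $|y_t|\leq y_t^*$,
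\begin{equation}
\label{MaxLin}
\big\|\max_y|y^T\veps|\big\|_{L^{2+\nu}}\leq C\sqrt{\ln n}\,\|y^*\|.
\end{equation}
To see this, symmetrize, use the sub-Gaussian maximal inequality for the random signs, and apply Minkowski's inequality to $\sum_t(y_t^*\veps_t)^2$. Next, martingale differences $D_t$ in $\dR^N$ satisfy $\dE\|\sum_tD_t\|_s^2\leq(s-1)\sum_t\dE\|D_t\|_s^2$ for $s\geq2$ \citep[Sec.~2]{Pi94}. Taking $s$ of order $\ln N$ gives the same bound in the maximum norm, with constant $C\ln(2N)$. Consider at most $n^C$ deterministic matrices $M$ with zero diagonal and $|M_{ts}|\leq(n|t-s|)^{-1/2}$, and let $D_t$ have coordinates $\veps_t\sum_{s<t}(M_{ts}+M_{st})\veps_s$. By \eqref{MaxLin}, $\dE\|D_t\|_\infty^2\leq C(\ln n)^2/n$. Therefore
\begin{equation}
\label{MaxQuad}
\dE\max_M|\veps^TM\veps|^2\leq C(\ln n)^3.
\end{equation}

\subsection{Technical lemmas}

Let $d'=2d+k$. Let $\cF$ be the union of the spaces $F_B$ over $B\in\cP_{d'}$, and $\cF^\circ$ the union over those $B$ with $\rho(B)\leq1-\delta_n$. Polynomials with fewer roots are included by adding zero roots. For real series without constant term, write
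\[
\langle f,g\rangle_r=n\sum_lf_lg_lr^{2l},\qquad\|g\|_r^2=\langle g,g\rangle_r,\qquad\|g\|_{[j]}^2=\sum_{l<j}(j-l)g_l^2,\qquad\|f\|_1=\sum_l|f_l|.
\]
Note that $\|\phi g\|_r\leq\|g\|_r\sup_{|z|=r}|\phi(z)|$ for $\phi$ analytic in the unit disc.

\begin{lem}
\label{LemCoef}
Let $g\in\cF$ and $f\in\cF^\circ$. For $l\geq1$ and $2d'+2\leq j\leq n$,
\begin{equation}
\label{Envelope}
|g_l|\leq\frac{C\,r^{-l}}{\sqrt{nl}}\,\|g\|_r,\qquad|f_l|\leq\frac{C\,e^{-l\delta_n/2}}{\sqrt{nl}}\,\|f\|_r,
\end{equation}
\begin{equation}
\label{Equiv}
C^{-1}(j/n)^C\,\|g\|_r\leq\|g\|_{[j]}\leq C\|g\|_r.
\end{equation}
Moreover, $\|f\|_1\leq C\Lambda_n^{-4}\|f\|_r$. The three numbers $\langle f,g\rangle_r$, $n\sum_lf_lg_l$ and $\sum_{l<n}(n-l)f_lg_l$ differ by at most $C\Lambda_n^{-8}\|f\|_r\|g\|_r$.
\end{lem}
\begin{proof}
Let $\mu_i$ be the roots of the denominator of $g$. For every $s\geq1$, the series $g\prod_i(1-\mu_i^sz^s)$ is a polynomial of degree at most $d's$. Hence $g_l^2\leq C\sum_{i=1}^{d'}g_{l-is}^2$ whenever $l>d's$. Set $E(l)=\sum_{i<l}g_i^2$. Averaging over $s$ gives $g_l^2\leq CE(l)/l$ for $l>d'$. It follows that
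\begin{equation}
\label{Growth}
g_l^2\leq CE(l+1)/l\quad(l\geq1),\qquad E(l')\leq C(l'/l)^CE(l)\quad(l'\geq l>d').
\end{equation}
The first bound of \eqref{Envelope} follows because $E(l+1)\leq r^{-2l}\|g\|_r^2/n$. For the second, apply \eqref{Growth} to $f(z/(1-\delta_n))\in\cF$, for which $E(\lceil1/\delta_n\rceil)\leq C\|f\|_r^2/n$. This gives
\[
f_l^2\,(1-\delta_n)^{-2l}\leq C(1+l\delta_n)^C\,\|f\|_r^2/(nl),
\]
which is enough. Summing over blocks of length $n$ and using \eqref{Growth}, we get $\|g\|_r^2\leq CnE(n)\leq Cn(n/j)^CE(\lceil j/2\rceil)$. Since $\|g\|_{[j]}^2\geq(j/2)E(\lceil j/2\rceil)$, the lower bound in \eqref{Equiv} follows. The upper bound is immediate.

Finally, \eqref{Envelope} yields $\|f\|_1\leq C(n\delta_n)^{-1/2}\|f\|_r$ and $\sum_ll|f_lg_l|\leq C(n\delta_n)^{-1}\|f\|_r\|g\|_r$. The weights $nr^{2l}$, $n$ and $(n-l)_+$ differ by at most $2l$, which proves the last claim.
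\end{proof}

A \emph{cell} is the set of $B\in\cP_j$ whose roots can be ordered so that $\dist(\mu_i,x_i)\leq1$, for prescribed $x_1,\ldots,x_j$. The set $\cP_j$ is covered by $(Cn)^j$ cells.

\begin{lem}
\label{LemGeom}
Consider polynomials with at most $d'$ roots.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If every root of $B$ is at distance at least $D$ from every root of $B'$, then $|\langle f,g\rangle_r|\leq Ce^{-D/2}\|f\|_r\|g\|_r$ for $f\in F_B$ and $g\in F_{B'}$.
\item For $0<\epsilon\leq1$, the set of $f\in F_B$ with $\|f\|_r\leq1$ and $B$ in a given cell has an $\epsilon$-net of cardinality at most $(2/\epsilon)^C$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Apply \eqref{TM} to $f(rz)/z$ and $g(rz)/z$. It remains to bound the mean of $\sqrt{p_xp_y}$ over the circle. This mean is the Hellinger affinity of two harmonic measures, so it depends only on $h=h(x,y)$. Taking $x=0$ and $y=\tanh h$ shows that it is at most $C(1+h)e^{-h}$.

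(b) If the roots of $B$ and $B'$ are paired at distance at most $\epsilon$, then $|B/B'-1|\leq C\epsilon$ on $|z|=r$. So $f\in F_B$ is within $C\epsilon\|f\|_r$ of $fB/B'\in F_{B'}$. Combine a net of the cell with nets in the spaces $F_{B'}$, whose dimension is at most $d'$.
\end{proof}

The next lemma is the decomposition announced in the introduction. Common roots of $A$ and $B$ are not simplified.

\begin{lem}
\label{LemGroups}
Fix $0<\gamma<1$ and a large enough $R_0$, and set $\xi=e^{-R_0}$. Let $A,B\in\cP_j$ with $j\leq d$, and suppose that $g=1-A/B$ satisfies $\|g\|_r\leq\Lambda_n$. Then there is $R\in[R_0,7^{2d}R_0]$ such that the $2j$ roots of $A$ and $B$ can be split into conjugation-invariant groups, one \emph{outer} (possibly empty) and the others \emph{inner}, with the following properties. The $o(1)$ terms are uniform in $A$ and $B$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
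\item Distinct groups are at distance at least $5R$. Inner groups have diameter at most $R$ for $\fdist$, and lie in $\{|\lambda|\leq1-\delta_n\}$. The outer group is at distance at least $c\ln n$ from $\{|\lambda|\leq1-n^{-\gamma}\}$.
\item Each group contains as many roots of $A$ as of $B$. In an inner group they can be paired at distance $o(1)$.
\item Let $A_G$ and $B_G$ be the factors formed with the roots in the group $G$, and $g_G=1-A_G/B_G$. For a family $\cG$ of groups, let $g_{\cG}=1-\prod_{G\in\cG}A_G/B_G$. Then $\|g_G\|_r\leq3\|g\|_r$ and $\|g_{\cG}-\sum_{G\in\cG}g_G\|_r=o(1)$.
\item If $\cG$ consists of inner groups, then $\|g_{\cG}\|_r\leq(1+C\xi)\|g\|_{[n]}+o(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
We first pair the roots $\lambda_i$ of $A$ with the roots $\mu_i$ of $B$. Let $s=1-n^{-(1+\gamma)/2}$. By the Cauchy--Schwarz inequality, on $|z|=s$,
\[
|g(z)|\leq\|g\|_r\,\big(n(1-s^2/r^2)\big)^{-1/2}\leq\epsilon:=C\Lambda_nn^{-(1-\gamma)/4}.
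\]
Put $\widetilde A(\zeta)=\prod_i(\zeta-s\lambda_i)$ and $\widetilde B(\zeta)=\prod_i(\zeta-s\mu_i)$. Then $|\widetilde A-\widetilde B|\leq\epsilon\prod_i|1-s\bar\mu_i\zeta|$ on the unit circle, and hence in the disc by the maximum principle. For $0\leq t\leq1$, any zero of $\widetilde B+t(\widetilde A-\widetilde B)$ in the closed disc therefore satisfies
\[
\prod_i\Big|\frac{\zeta-s\mu_i}{1-s\bar\mu_i\zeta}\Big|\leq\epsilon.
\]
As $t$ goes from $0$ to $1$, the $j$ zeros move continuously and never reach the circle. They stay in the union of $j$ hyperbolic balls of radius $\operatorname{artanh}\epsilon^{1/j}$. After relabelling we thus have $h(s\lambda_i,s\mu_i)\leq C\epsilon^{1/d}$, which gives
\begin{equation}
\label{Pairing}
|\lambda_i-\mu_i|\leq n^{-c}\big(1-|\mu_i|+n^{-(1+\gamma)/2}\big).
\end{equation}

Now start from singletons and $R=R_0$. As long as two groups are closer than $5R$ for $\fdist$, merge them and replace $R$ by $7R$. This stops within $2d$ steps, and all diameters are at most $R$. Equal or conjugate roots end in the same group. Call a group inner if it contains a root with $1-|\lambda|\geq n^{-(1+2\gamma)/3}$, and merge the remaining groups into the outer one. Since $\gamma<(1+2\gamma)/3<(1+\gamma)/2$, assertion (a) holds. Also, by \eqref{Pairing}, $|\lambda_i-\mu_i|\leq n^{-c}(1-|\mu_i|)$ as soon as one of the two roots is inner. This proves (b). It also shows that $|g_G|\leq n^{-c}$ on the closed unit disc for inner $G$.

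For (c), write $A/B=H_1H_2$, where $H_1$ is the product of $A_G/B_G$ over some inner groups. Then
\[
(1-H_2)+(1/H_1-1)=g/H_1.
\]
The denominators of the two terms on the left have their roots in different groups. By Lemma \ref{LemGeom}(a), for large $R_0$ each term has norm at most $2\|g\|_r$. Taking one inner group, and then all of them, gives $\|g_G\|_r\leq3\|g\|_r$ for every $G$. In the expansion of $\prod_{G\in\cG}(1-g_G)$, each term of order two or more contains an inner factor. Its norm is thus at most $3n^{-c}\Lambda_n=o(1)$.

For (d), let $f=g_{\cG}\in\cF^\circ$. By (c), Lemma \ref{LemGeom}(a) and the last claim of Lemma \ref{LemCoef},
\[
\|f\|_r\big(\|f\|_r-C\xi\|g\|_r-o(1)\big)\leq\langle f,g\rangle_r\leq\|f\|_r\big(\|g\|_{[n]}+o(1)\big).
\]
We conclude with \eqref{Equiv}.
\end{proof}

We write $W_e(f)=e^T(fe)=\sum_lf_l\sum_{t>l}e_te_{t-l}$, and $W=W_\veps$.

\begin{lem}
\label{LemNoise}
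Assume \ref{A2}. There are events $\Omega_n$, with $\dP(\Omega_n)\to1$ uniformly in the law of the noise, on which $|\,\|\veps\|^2/n-1|\leq\tau_n$ and the following holds. For all $g,u\in\cF$ and $f\in\cF^\circ$, setting $v=g\veps+\sqrt n\,u\in\dR^n$ and $|v|=\|g\|_r+\|u\|_r$,
\begin{equation}
\label{Crude}
(\ln n)^{-C}|v|\leq\|v\|\leq(\ln n)^C|v|,\qquad|\veps^Tv|\leq(\ln n)^C|v|,
\end{equation}
\begin{equation}
\label{Fine}
|v^T(f\veps)-\langle f,g\rangle_r|+|\veps^T(fv)|\leq\tau_n\|f\|_r\,|v|.
\end{equation}
Moreover, for each deterministic $f\in\cF^\circ$ and all $x>0$,
\begin{equation}
\label{SubG}
\dP\big(|W(f)|>x\|f\|_r,\ \Omega_n\big)\leq4e^{-x^2/2}.
\end{equation}
\end{lem}
\begin{proof}
By the inequalities of von Bahr--Esseen and Doob,
\begin{equation}
\label{LLN}
\max_{j\leq n}\Big|\sum_{t\leq j}(\veps_t^2-1)\Big|=O_p(n^{2/(2+\nu)}).
\end{equation}
By homogeneity, take $|v|=\|f\|_r=1$. Lemma \ref{LemGeom}(b) provides $n^{-3}$-nets of cardinality $n^C$ for $(g,u)$ and for $f$. When $\|\veps\|^2\leq2n$, passing to the nets changes the quantities in \eqref{Crude} and \eqref{Fine} by $O(n^{-2})$. So we may work on the nets.

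Let $V_t$ be the supremum of $|(g\veps)_t|$ over $g\in\cF$ with $\|g\|_r\leq1$. By \eqref{Envelope} and \eqref{MaxLin},
\begin{equation}
\label{Vt}
\|V_t\|_{L^{2+\nu}}\leq Cn^{-1/2}\ln n.
\end{equation}
Thus $\sum_tV_t^2=O_p((\ln n)^2)$. By \eqref{Equiv}, the Euclidean norm of $\sqrt n\,u$ is comparable to $\|u\|_r$. This gives the upper bound on $\|v\|$. The bound on $\veps^Tv$ follows from \eqref{Envelope}, \eqref{MaxLin} and \eqref{MaxQuad}.

For the lower bound, take $J=\lceil C'\ln n\rceil$ consecutive blocks of length $j=\lfloor n/J\rfloor$. Conditionally on the past, the restriction of $v$ to a block is an affine function of the new noise variables, with mean squared norm at least $\|g\|_{[j]}^2$. By symmetrization and the Khintchine--Kahane inequality, its $L^{2+\nu}$ norm is at most $C$ times its $L^2$ norm. By the Paley--Zygmund inequality, its squared norm is then at least $\|g\|_{[j]}^2/2$ with conditional probability at least $1/C$. For large $C'$, with probability tending to one, this happens in at least one block for every point of the net. Then $\|v\|\geq(\ln n)^{-C}\|g\|_r$ by \eqref{Equiv}. We also have $\|v\|\geq\|u\|_r/C-(\ln n)^2\|g\|_r$. Together these prove \eqref{Crude}.

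We turn to \eqref{Fine}. The matrix of the form $(g\veps)^T(f\veps)$ has entries $\sum_{t\leq n}g_{t-s}f_{t-s'}$. By \eqref{Envelope}, those with $|s-s'|=l\geq1$ are at most $C\Lambda_n^{-4}(nl)^{-1/2}$ in absolute value. They contribute $o_p(\tau_n)$ by \eqref{MaxQuad}. The diagonal contributes $\sum_{l<n}f_lg_l\sum_{t\leq n-l}\veps_t^2$. Since $\sum_{l<n}|f_lg_l|\leq C/n$, this is $\langle f,g\rangle_r+o_p(\tau_n)$ by \eqref{LLN} and Lemma \ref{LemCoef}. The coefficient of $\veps_t$ in $\sqrt n\,u^T(f\veps)$ is at most $C\|f\|_1t^{-1/2}$ in absolute value, so this term is $o_p(\tau_n)$ by \eqref{MaxLin}. Finally, $fg$ and $fu$ belong to the analogue of $\cF$ with $2d'$ roots, and their norms are at most $\|f\|_1$. The bound on $\veps^Tv$ holds for any fixed number of roots, so $\veps^T(fv)=o_p(\tau_n)$. All these estimates are uniform over the nets.

By \eqref{Vt}, we may also require $\sum_t|\veps_tV_t|^{2+\nu}\leq\tau_n$ on $\Omega_n$. For all real $y$ we have $\exp(y-C|y|^{2+\nu})\leq1+y+y^2/2$. Applying this to $y=x\veps_t(f\veps)_t$ and conditioning successively gives
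\[
\dE\exp\Big(xW(f)-\frac{x^2}2\|f\veps\|^2-Cx^{2+\nu}\sum_t|\veps_tV_t|^{2+\nu}\Big)\leq1.
\]
On $\Omega_n$, \eqref{Fine} gives $\|f\veps\|^2\leq1+\tau_n$. Markov's inequality, for $f$ and for $-f$, now yields \eqref{SubG} when $x\leq(\ln n)^C$. For larger $x$ the event is empty by \eqref{Crude}.
\end{proof}

\subsection{Proof of Theorem \ref{ThmCover}}
\label{SecP1}

The set $\cC_n$ is scale invariant, so we take $\sigma=1$ from now on. By \eqref{Series}, the residual of $(\theta',T')$ is
\begin{equation}
\label{Resid}
e=\veps-v,\qquad v=g\veps+\sqrt n\,u,\qquad g=1-\frac{a'b}{b'a},\qquad\sqrt n\,u=\frac{a'}{b'}(T'-T).
\end{equation}
Here $u$ has denominator $b'a(1-z)^k$ and a numerator of degree at most $d'$, so $g,u\in\cF$. On $\Omega_n$,
\[
\|e\|^2-\|\veps\|^2\geq(\ln n)^{-C}|v|^2-(\ln n)^C|v|\geq-(\ln n)^{3C}.
\]
Hence the true residual $\veps$ satisfies \eqref{Cond1}. Conversely, \eqref{Cond1} implies $\|e\|^2-\|\veps\|^2\leq2\Lambda_n$, and therefore
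\begin{equation}
\label{Local}
|v|\leq\Lambda_n.
\end{equation}
With \eqref{Equiv}, this gives $\Delta_n(\theta,\theta')\leq C\Lambda_n^2$.

Let $\cE_n(\theta)$ be the event that $\Omega_n$ holds and that $\veps$ satisfies \eqref{Cond2} with $\theta'=\theta$. It remains to bound its probability. By Lemma \ref{LemCoef}, for $e\neq0$ and $\rho(B)\leq1-\delta_n$,
\begin{equation}
\label{QW}
\sqrt{Q(e,B)}=(1+O(\tau_n))\,\frac n{\|e\|^2}\,\sup\{|W_e(f)|:f\in F_B,\ \|f\|_r=1\}.
\end{equation}
Fix a cell of $\cP_j$, $j\leq d$. Let $\Sigma$ be the set of unit vectors of the spaces $F_B$, for $B$ in the cell with $\rho(B)\leq1-\delta_n$. We claim that, for $x\geq1$,
\begin{equation}
\label{CellBound}
\dP\Big(\sup_\Sigma|W|>x,\ \Omega_n\Big)\leq Cx^Ce^{-x^2/2}.
\end{equation}
Approximate $f\in\Sigma$ successively in nets of $\Sigma$ of mesh $2^{-i}x^{-2}$, $i\geq0$. The increments at level $i\geq1$ belong to $\cF^\circ$ and have norm at most $3\cdot2^{-i}x^{-2}$. There are at most $(2^{i+1}x^2)^C$ of them. Take $C'$ large. By \eqref{SubG}, outside a subset of $\Omega_n$ of probability $Cx^Ce^{-x^2/2}$, the value of $|W|$ at every such increment is at most $x+C'i$ times its norm. The increments then contribute at most $C/x$ in total. A union bound on the first net, at the level $x-C/x$, proves \eqref{CellBound}.

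We now count cells. If $\pi_\theta(B)<y$, there are a point $x$ and an integer $R\geq0$ such that $\omega_\theta(x)<y-5dR$ and all roots of $B$ are within $R+1$ of $\{x,\bar x\}$. For $w>0$, the set $\{\omega_\theta<w\}$ is contained in the union of $d$ points, a ball of radius $w/4+1$ and a real segment of hyperbolic length $Ce^{w/2}$. It is therefore covered by $Ce^{w/2}$ unit balls. So the number of cells needed to cover $\{B:\pi_\theta(B)<y\}$ is at most
\[
C\sum_{R\geq0}e^{(y-5dR)/2}e^{2dR}\leq Ce^{y/2}.
\]
Note that $\pi_\theta(B)\leq C\ln n$ always. If \eqref{Cond2} fails on $\Omega_n$ at some $B$ with $y-1\leq\pi_\theta(B)<y$, then by \eqref{QW} one of these cells has $\sup_\Sigma W^2>y+\sqrt y+\kappa-3$. Consequently,
\[
\dP(\Omega_n\setminus\cE_n(\theta))\leq C\sum_{y\geq1}(y+\kappa)^Ce^{-(\sqrt y+\kappa)/2}\leq Ce^{-\kappa/3}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{ThmPower}}
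\label{SecP2}

We work on $\cE_n(\theta)$, where the argument is deterministic. Suppose that $\theta'\in\cC_n$, and let $e$ be a residual satisfying \eqref{Cond1} and \eqref{Cond2}, written as in \eqref{Resid}. By \eqref{Local}, Lemma \ref{LemGroups} applies to $A=a'b$ and $B=b'a$. We shall choose $R_0$ large in terms of $\eta$.

For a nonempty group $G$, let $s_G=\|g_G\|_r$, and let $D_G$ be the distance from $G$ to the roots of $a$. Call $G$ \emph{active} if it contains a root of $a$. Active groups are inner. For an inner group containing a root of $a'$ or $b'$, set $w_G=0$. By Lemma \ref{LemGroups}(b), any other inner group consists of roots of $a$ paired with roots of $b$. For such a group, let $w_G$ be the price of one of its roots of $a$. The roots of $a$ in these groups together form a cancellable family, so
\begin{equation}
\label{Prices}
\max_Gw_G\leq\Pi_{\cU}(\theta)\leq\Pi_{\cS}(\theta),\qquad\sum_Gw_G\leq\Pi_{\cS}(\theta).
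\end{equation}

\smallskip\noindent\textit{Step 1: each $s_G$ is controlled by its own price.} Let $G$ be inner with $s_G>0$, and put $f=g_G/s_G\in F_{B_G}$. By \eqref{Crude}, \eqref{Fine}, \eqref{Local} and the inequality $|v^T(fv)|\leq\|f\|_1\|v\|^2$,
\[
W_e(f)=W(f)-v^T(f\veps)-\veps^T(fv)+v^T(fv)=W(f)-\langle f,g\rangle_r+o(1).
\]
The definition of $\pi$ gives $\pi_{\theta'}(B_G)\leq w_G+5dR$ and $\pi_\theta(B_G)\leq5d(D_G+R)$. The vectors $e$ and $\veps$ satisfy \eqref{Cond2} for $\theta'$ and $\theta$ respectively, and their squared norms are $n(1+O(\tau_n))$. So \eqref{QW} yields
\begin{equation}
\label{Up}
|\langle f,g\rangle_r|\leq\sqrt{w_G}+C\sqrt{D_G+R+\kappa}.
\end{equation}

We must exclude that other groups, possibly of much larger norm, offset $g_G$ in this scalar product. Let $M=\max_Gs_Ge^{-D_G/4}$, the maximum being over all groups. A group $G'\neq G$ at distance $D\geq5R$ from $G$ has $D_{G'}\leq D_G+R+D$. By Lemma \ref{LemGeom}(a),
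\[
|\langle f,g_{G'}\rangle_r|\leq Ce^{-D/2}Me^{(D_G+R+D)/4}\leq C\xi Me^{D_G/4}.
\]
Combining this with \eqref{Up} and Lemma \ref{LemGroups}(c), every inner group satisfies
\begin{equation}
\label{Key}
s_G\leq\sqrt{w_G}+C\sqrt{D_G+R+\kappa}+C\xi Me^{D_G/4}.
\end{equation}
For the outer group, $s_Ge^{-D_G/4}\leq3\Lambda_nn^{-c}=o(1)$. Multiply \eqref{Key} by $e^{-D_G/4}$ and take the maximum. If $C\xi\leq1/2$, we obtain $M\leq2\sqrt{\Pi_{\cU}(\theta)}+C\sqrt{R+\kappa}$. Inserting this in \eqref{Key}, every active group satisfies
\begin{equation}
\label{Active}
s_G\leq\sqrt{w_G}+C\xi\sqrt{\Pi_{\cU}(\theta)}+C\sqrt{R+\kappa}.
\end{equation}

\smallskip\noindent\textit{Step 2: construction of a null parameter close to $\theta$.} Let $N_G$ be the number of roots of $a'$ in $G$ minus the number of roots of $a$ in $G$. By Lemma \ref{LemGroups}(b), the same difference for $b'$ and $b$ is also $N_G$. We have $\sum_GN_G=0$, and $N_G\geq0$ if $G$ is not active.

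Let $\cG$ be a family of active groups with $\sum_{G\in\cG}N_G\leq0$. Inside these groups, replace the roots of $a$ and $b$ by those of $a'$ and $b'$. The two resulting polynomials are real, and they fall short of $p$ and $q$ roots by the same number. Complete both with copies of one real root $\zeta\in[-1,1]$. This defines $\theta''\in\Theta$ with $\Delta_n(\theta,\theta'')=\|g_{\cG}\|_{[n]}^2$. By Lemmas \ref{LemCoef}, \ref{LemGeom}(a) and \ref{LemGroups}(c),
\begin{equation}
\label{Surgery}
\sqrt{\Delta_n(\theta,\theta'')}\leq(1+C\xi)\Big(\sum_{G\in\cG}s_G^2\Big)^{1/2}+o(1).
\end{equation}

Suppose that $\theta'\in\cS(\rho_0)$. Take for $\cG$ all active groups, and $\zeta=0$. Every nonzero autoregressive root of $\theta''$ is a root of $a'$, so $\theta''\in\cS(\rho_0)$.

Suppose instead that $\theta'\in\cU(Z)$. If some active group has $N_G<0$, take $\cG=\{G\}$ and $\zeta\in Z\cap\dR$. Otherwise all $N_G$ vanish, so all roots of $a'$ lie in active groups. Then take $\cG=\{G\}$, where $G$ contains a root of $a'$ belonging to $Z$. In both cases $\theta''\in\cU(Z)$, and only one group has been used.

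Let $\Pi$ be $\Pi_{\cS}(\theta)$ for the first hypothesis and $\Pi_{\cU}(\theta)$ for the second. By \eqref{Prices}, \eqref{Active} and \eqref{Surgery}, a hypothesis $\cH_0$ that is not rejected satisfies
\[
\sqrt{\Delta_n(\theta,\cH_0)}\leq(1+C\xi)\sqrt\Pi+C\sqrt{R+\kappa}.
\]
Fix $R_0$ so that $(1+C\xi)^2\leq1+\eta/2$. Since $R\leq7^{2d}R_0$ and $\kappa\geq1$, we get $\Delta_n(\theta,\cH_0)<(1+\eta)\Pi+K\kappa$ for a suitable $K$. \qed

\subsection{Proof of Theorem \ref{ThmMinimax}}
\label{SecP3}

On $\Theta(\alpha)$, a real root of $a$ has price at most $2\ln(1+\ln n)$, and any root of $a$ has price at most $2\alpha\ln n$. A cancellable family has at most $m$ members, hence at most $\lfloor m/2\rfloor$ conjugate pairs. In each case of the table, the relevant $\Pi$ is therefore at most $(1+o(1))\Delta_n^*$. So (i) follows from Theorems \ref{ThmCover} and \ref{ThmPower}. We prove (ii) with $1-2\eta$ in place of $1-\eta$, which suffices because $\eta$ is arbitrary.

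\smallskip\noindent\textit{Step 1: the alternatives.} For the first row of the table (the complex case), consider the arc $\{(1-n^{-\alpha})e^{i\phi}:\pi/4\leq\phi\leq3\pi/4\}$. For the other rows (the real case), consider the segment $[1-n^{-\alpha_1},1-n^{-\alpha}]$. Here $0<\alpha_1<\alpha$, and $\alpha_1>\alpha_0$ if $\cH_0=\cS(\rho_0)$. Choose on this arc or segment a maximal set of $N$ points at mutual distances at least $4\ln\ln n$. Then $\ln N\sim\alpha\ln n$ in the complex case, and $\ln N\sim\ln\ln n$ in the real case.

Let $J=1$ if $\cH_0=\cU(Z)$. Otherwise let $J=\lfloor m/2\rfloor$ in the complex case and $J=m$ in the real case. Thus $\Delta_n^*\sim2J\ln N$. Divide the $N$ points into $J$ batches of nearly equal size. Set $j=2J$ in the complex case and $j=J$ in the real case, so that $j\leq m$.

For a point $x$, let $B_x=(1-xz)(1-\bar xz)$ or $B_x=1-xz$, according to the case. Choose $f_x\in F_{B_x}$ with
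\[
\|f_x\|_r^2=s^2:=2(1-\eta)\ln N.
\]
By Lemma \ref{LemGeom}(a), $\langle f_x,f_y\rangle_r=o(1)$ uniformly for $x\neq y$. For $\bx=(x_1,\ldots,x_J)$, with one point from each batch, put
\[
f_\bx=\sum_if_{x_i},\qquad B_\bx=\prod_iB_{x_i},\qquad b_0=(1+z/2)^{q-j},\qquad\theta_\bx=\big(B_\bx,\ b_0B_\bx(1+f_\bx)\big).
\]
The autoregressive polynomial is completed by $p-j$ zero roots. Since $\|f_\bx\|_1=o(1)$, we have $B_\bx(1+f_\bx)\in\cP_j$ and $\theta_\bx\in\cA$. By Lemma \ref{LemGroups}(b), the roots of $B_\bx(1+f_\bx)$ are paired with those of $B_\bx$ at distance $o(1)$.

Let $\dP_0$ be the law of $X=b_0\veps$. It belongs to the null. Indeed, one can give both polynomials $j$ common roots, equal to $0$ for $\cS(\rho_0)$ and to a real point of $Z$ for $\cU(Z)$.

\smallskip\noindent\textit{Step 2: they are far from the whole null.} Let $\theta'\in\cH_0$ satisfy $\Delta_n(\theta_\bx,\theta')\leq Js^2$. Write $\theta_\bx=(a,b)$, and apply Lemma \ref{LemGroups} to $A=a'b$ and $B=b'a$, with $\gamma=\alpha$. We claim that the group $G_i$ of $x_i$ contains no root of $a'$.

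For $\cS(\rho_0)$, this holds because the roots of $a'$ are at distance at least $c\ln n$ from $x_i$. For $\cU(Z)$, the $p-j$ zero roots of $a$ must be paired with roots of $a'$, since $b$ has no root near $0$. Another root of $a'$ lies in $Z$, far from both $0$ and $x_1$. At most $j-1$ roots of $a'$ remain. In the real case $j=1$, so none remains. In the complex case $j=2$, but $G_1$ is far from the real axis and contains roots of $a'$ only in conjugate pairs. The claim follows.

The group $G_i$ contains equally many roots of $a$ and of $b$. By Lemma \ref{LemGroups}(b), it then contains no root of $b'$ either. So $g_{\cG}=-f_\bx$ for $\cG=\{G_1,\ldots,G_J\}$. We have $\|f_\bx\|_r^2=Js^2+o(1)$. Lemma \ref{LemGroups}(d), with $R_0$ large, now gives $\Delta_n(\theta_\bx,\cH_0)\geq(1-2\eta)\Delta_n^*$ for all $\bx$.

\smallskip\noindent\textit{Step 3: their mixture is close to $\dP_0$.} The filters involved are triangular with unit diagonal. Under $\dP_0$, the likelihood ratio of $\theta_\bx$ is therefore $\exp(W(\tilde f)-\|\tilde f\veps\|^2/2)$, where $\tilde f=f_\bx/(1+f_\bx)$. The difference $f_\bx-\tilde f=f_\bx^2/(1+f_\bx)$ belongs to $\cF$ and has norm $O(\tau_n)$. By \eqref{Crude} and \eqref{Fine}, on $\Omega_n$ the likelihood ratio equals
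\[
(1+o(1))\prod_{i=1}^JU_{x_i},\qquad U_x=\exp\big(W(f_x)-s^2/2\big),
\]
uniformly in $\bx$. We show that the average of $U_x$ over each batch tends to $1$ in probability.

Let $f\in\cF^\circ$ with $\|f\|_r^2=O(\ln n)$. Write $W(f)=\veps^TM\veps$ with $M$ symmetric. Then $\operatorname{tr}M=0$, $\operatorname{tr}M^2=\|f\|_{[n]}^2/2$, and the operator norm of $M$ is at most $\|f\|_1$. Since the noise is Gaussian,
\begin{equation}
\label{Laplace}
\ln\dE e^{W(f)}=-\tfrac12\ln\det(I-2M)=\tfrac12\|f\|_r^2+o(1).
\end{equation}
Thus $\dE U_x\to1$, and $\dE U_xU_y\to1$ uniformly for $x\neq y$. Let $U_x'$ be equal to $U_x$ if $W(f_x)\leq(1+\eta/2)s^2$, and to $0$ otherwise. By \eqref{Laplace},
\[
\dE[U_x-U_x']\leq\dE\Big[U_x\exp\Big(\frac\eta2\big(W(f_x)-(1+\eta/2)s^2\big)\Big)\Big]=e^{-\eta^2s^2/8+o(1)}\to0.
\]
Also $U_x'\leq e^{(1+\eta)s^2/2}=N^{1-\eta^2}$, so $\dE[(U_x')^2]=o(N)$. The batch average of $U_x'$ thus has mean tending to $1$ and second moment at most $1+o(1)$. It tends to $1$ in $L^2$, and the average of $U_x$ tends to $1$ in probability.

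It follows that the likelihood ratio of the uniform mixture of the $\theta_\bx$ tends to $1$ in $\dP_0$-probability. It has mean $1$, so the convergence holds in $L^1$. For any test, we conclude that $\min_\bx\dE_{\theta_\bx}[\varphi_n]\leq\dE_0[\varphi_n]+o(1)$. \qed

\subsection{Proof of Proposition \ref{PropEx}}
\label{SecP4}

The size is controlled by Theorem \ref{ThmCover}. Let $\theta'=(1-z,1-\mu'z)$ satisfy $\Delta_n(\theta,\theta')\leq\ln n$. Apply Lemma \ref{LemGroups} with $\gamma=\alpha$, where $A$ has roots $1,\mu$ and $B$ has roots $\mu',\lambda$. The root $1$ is outer and $\lambda$ is inner. By part (b), the group of $\lambda$ is $G=\{\lambda,\mu\}$. Here $g_G=(\mu-\lambda)z/(1-\lambda z)$, so $\|g_G\|_r=(1+o(1))s_n$. For $s_n\to\infty$, part (d) gives
\[
\Delta_n(\theta,\cU(\{1\}))\geq\min\big\{\ln n,\ (1-C\xi-o(1))\,s_n^2\big\},
\]
where $\xi$ is arbitrarily small. The statement on power now follows from Theorem \ref{ThmMinimax}(i). For the converse, the alternatives built in the real case of Section \ref{SecP3} have $n^{-\alpha}\leq1-\lambda\leq n^{-\alpha_1}$ and $s_n\sim s$. It suffices to apply Step 3 of that section with $\eta/2$ in place of $\eta$. \qed

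\end{document}
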